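# ON THE ALMOST SURE STABILITY OF THE CONVERGENCE DIRECTION, AT SINGULAR MINIMA AND AT INFINITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Near a regular surface of minima, gradient descent (GD) is known to have a forward-invariant neighborhood and a convergence direction. A network that fits its data under cross-entropy has no such surface, because its weights diverge. Finite minima, when they exist, may be singular. We prove a version of both properties for gradient flow that assumes nothing about the landscape. The loss may be any $C^2$ function composed of globally subanalytic functions, exp, log and erf, which includes transformers with smooth activations. Consider almost any initialization, whether its trajectory converges or diverges. Each inequality of this form that eventually holds along the trajectory also holds eventually along all nearby trajectories. Each finite limit of a quantity of this form is locally a $C^1$ function of the initialization. In particular, the convergence direction is $C^1$ off a null set, and basins are never riddled. For classification with a growing margin, we deduce that GD with a small constant learning rate $\eta$ is asymptotic to an exact flow line, and that its limiting direction is within $O(\eta)$ of the direction selected by the flow.

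## 1 INTRODUCTION

For a loss $f$ and a learning rate $\eta$, GD and its continuous limit, gradient flow, are given by

$$x_{k+1}=x_k-\eta\nabla f(x_k),\qquad \tfrac{d}{dt}\phi_t(x)=-\nabla f(\phi_t(x)),\quad \phi_0(x)=x. \tag{1}$$

Anonymous (2026) describes GD near a regular surface of minima whose normal Hessian has distinct positive eigenvalues. Nearby trajectories are trapped, and almost all of them approach their limit along an eigenvector of the Hessian. The outcome of training is therefore robust in that setting. The paper asks what remains true for more complicated minimum sets and for broader classes of losses.

For gradient flow, the existence of a direction is now settled. Do et al. (2026a,b) prove it for every loss definable in an o-minimal structure and for every trajectory, bounded or not. Their conclusions concern one trajectory at a time. They leave open whether the outcome is reproducible. A pointwise limit of smooth maps can be discontinuous on a set of positive measure. If that happened here, arbitrarily small changes of the initialization would alter the learned classifier with positive probability.

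The usual way to exclude this is to linearize at the limit. That is of little use at a singular minimum and impossible at infinity. We establish the following results without it.

- **Forward-invariance:** Around almost every trajectory there is an open set of trajectories that eventually share any one of its prescribed properties, such as its predictions on a test set.
- **Convergence direction:** The direction is a $C^1$ function of the initialization and the data near almost every point. The same holds for any finite limiting margin, sharpness or rate exponent.
- **Gradient descent:** In classification with a growing margin, GD with a small constant learning rate converges in direction, and the direction differs from that of the flow by $O(\eta)$.

The proofs take as input the non-oscillation theorem of Do et al. (2026b), a recent preprint whose statement is recalled as Theorem 8.8.

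## 2 RELATED WORK

Thom's gradient conjecture was proved by Kurdyka et al. (2000), and Choi and Hung (2024) obtained exact rates. Do et al. (2026a) extended the conjecture to definable potentials and to trajectories that escape to infinity. The stronger non-oscillation property is due to Ding (2026) in the analytic case and to Do et al. (2026b) in the definable case. For GD, convergence directions at nondegenerate minima were studied by Chen et al. (2026) and Bégout et al. (2026).

Results on the dependence on the initialization have required some nondegeneracy. The limit point is differentiable near a normally hyperbolic manifold of minima (Falconer, 1983), and Arbel and Mairal (2022) study parameters under a Morse–Bott condition. Strict saddles attract a null set (Lee et al., 2016), as do certain non-strict saddles (Achour et al., 2025). Szafraniec (2020) gives sufficient conditions for a stable set to have interior. General smooth systems can have riddled basins, which have positive measure and no interior (Alexander et al., 1992).

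For divergent trajectories, linear classifiers converge in direction to the max-margin solution (Soudry et al., 2018). Homogeneous networks converge in direction to a KKT point of a margin problem (Lyu and Li, 2020; Ji and Telgarsky, 2020), and Cai et al. (2025) treat nearly homogeneous networks. These results do not describe how the selected KKT point varies. Elkabetz and Cohen (2021) and Orvieto and Lucchi (2019) compare GD with the flow under curvature or hyperbolicity conditions.

Our proof borrows several ideas. Cano et al. (2005) used the valuation of a non-oscillating trajectory to reduce singularities in dimension three. The hierarchy of scales comes from Rosenlicht (1983), and the treatment of exponentials as extra coordinates from Wilkie (1996). Lemma 8.3 is in the spirit of Grigoriev and Singer (1991). Lemma 8.5 adapts the classical formal reduction of linear systems, for which see Kedlaya (2010). We also use isolating blocks (Conley and Easton, 1971) and increasing quadratic forms (Lewowicz, 1980).

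## 3 A MOTIVATING TWO-DIMENSIONAL EXAMPLE

Consider the exponential loss of a model with one path of depth three and one of depth two,

$$f(x,y)=\exp(-x^3-y^2). \tag{2}$$

It has no minimizer. The computation in Section 7 gives three outcomes for the flow.

- If $x_0>0$, the trajectory diverges in the direction $(1,0)$, and $y\to y_0e^{2/(3x_0)}$.
- If $x_0\le0$ and $y_0\ne0$, it diverges in the direction $(0,\operatorname{sign}y_0)$. When $x_0<0$, we have $|y|\sim\sqrt{\log t}$ and $x\sim-4/(3\log\log t)$.
- If $x_0\le0$ and $y_0=0$, it converges to the degenerate critical point at the origin.

Off a line and a half-line, the type of outcome is locally constant and the finite limits above are smooth. On this exceptional set the direction jumps. Near the line $x_0=0$, the derivative of $\lim y$ blows up faster than any power, so no uniform estimate is possible. The example also shows that a single trajectory can involve the scales $t$, $\log t$ and $\log\log t$. The general proof is an induction over such scales.

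## 4 MAIN THEOREMS

A function is *globally subanalytic* if it is definable in $\mathbb R_{\rm an}$, the real field with restricted analytic functions. Examples are semialgebraic functions and restrictions of analytic functions to compact boxes. We call a function *elementary* if it is a finite composition of globally subanalytic functions, $\exp$, $\log$ and $\operatorname{erf}$. We set $\log s=0$ for $s\le0$.

Let $f$ be elementary and $C^2$ on an open globally subanalytic set $\mathcal U\subset\mathbb R^n$. Some coordinates may be declared *frozen*, to represent data or hyperparameters. Let $X$ be $-\nabla f$ with the frozen components replaced by zero, and let $\phi_t$ be its flow. Let $\mathcal G$ be the set of points whose trajectory exists in $\mathcal U$ for all $t\ge0$. If $\mathcal U=\mathbb R^n$ and $f\ge0$, then $\mathcal G=\mathbb R^n$. Bounded trajectories of any analytic loss are covered by taking $\mathcal U$ to be a large box.

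An *observable* $h(t,x)$ is an elementary function of $t$, $x$, $\nabla f(x)$ and $\nabla^2f(x)$. By Theorem 8.8, the limit

$$h_\infty(x)=\lim_{t\to\infty}h(t,\phi_t(x))\in[-\infty,\infty]$$

exists for every $x\in\mathcal G$. In particular, each trajectory either converges to a point $x^*$ or tends to infinity. For a nonconstant trajectory, define in these two cases

$$\boldsymbol d(x)=\lim_{t\to\infty}\frac{\phi_t(x)-x^*}{|\phi_t(x)-x^*|},\qquad \boldsymbol d(x)=\lim_{t\to\infty}\frac{\phi_t(x)}{|\phi_t(x)|}.$$

**Theorem 4.1 (Forward-invariance).** *Let $h$ be an observable. For almost every $x_0\in\mathcal G$ there are an open neighborhood $U\subset\mathcal G$ of $x_0$ and a time $T$ with the following property. On the forward-invariant open set*

$$\{(t,\phi_t(x)):t>T,\ x\in U\},$$

*the function $h$ is $C^1$, and both $h$ and its derivative along the flow have a constant sign in $\{-,0,+\}$.*

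**Theorem 4.2 (Convergence direction).** *Let $h$ be an observable. Almost every $x_0\in\mathcal G$ has a neighborhood on which $h_\infty$ is identically $+\infty$, identically $-\infty$, or finite and $C^1$.*

*In particular, almost every $x_0\in\mathcal G$ with $X(x_0)\neq0$ has a neighborhood on which the trajectories all converge or all diverge, and on which $\boldsymbol d$ is $C^1$.*

By Theorem 4.1, the set of initializations for which a given finite system of elementary inequalities eventually holds is open up to a null set. No such basin is riddled.

For GD, take $\mathcal U=\mathbb R^n$ with no frozen coordinates. Suppose that $f>0$ is elementary and $C^3$, and that for some $C$ and $q\ge1$,

$$\|\nabla^jf(x)\|\le C(1+|x|)^qf(x),\qquad j=1,2,3. \tag{3}$$

We say that $x_0$ has a *growing margin* if $|\phi_t(x_0)|\to\infty$ and $f(\phi_t(x_0))\le\exp(-|\phi_t(x_0)|^\kappa)$ for some $\kappa>0$ and all large $t$.

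**Theorem 4.3 (Gradient descent).** *For almost every $x_0$ with a growing margin there are $\eta_0,C>0$ such that the following holds for $0<\eta\le\eta_0$. There is a point $p_\eta$ for which the GD iterates from $x_0$ satisfy*

$$|p_\eta-x_0|^2+\eta\sum_{k\ge0}|x_k-\phi_{k\eta}(p_\eta)|^2\le C\eta^2. \tag{4}$$

*Moreover, $x_k/|x_k|\to\boldsymbol d(p_\eta)$ and $|\boldsymbol d(p_\eta)-\boldsymbol d(x_0)|\le C\eta$.*

We briefly describe the mechanism. The tangential and normal coordinates of a regular surface are replaced by coordinates attached to the trajectory itself. Let $z\to0$ represent its fastest scale. The coordinates fall into three groups.

**Slow component ($w$):** These coordinates vary more slowly than any power of $z$. They nearly obey a closed system of lower dimension, to which we apply induction.

**Power component ($\mathbf z$):** These coordinates behave like rationally independent powers of $z$.

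**Determined component ($y$):** These coordinates are functions of $(w,\mathbf z)$ up to errors smaller than any prescribed power of $z$.

Lemma 8.3 shows that no fourth kind of coordinate is needed. Consequently, a neighboring trajectory can escape only through a determined coordinate, at this scale or a slower one, and the trajectories that do not escape form a $C^1$ manifold. A density argument then shows that, almost surely, this manifold contains all neighboring trajectories.

The proofs of Theorems 4.1 and 4.2 use the gradient structure only through non-oscillation. They apply equally to almost every non-oscillating trajectory of any elementary $C^1$ vector field.

## 5 EXAMPLES

### 5.1 Minimalist Examples

For $f=(x^2+y^2)^2$, all trajectories are rays into the origin, and $\boldsymbol d$ is the radial projection. The direction is thus not determined by the limiting minimizer. It is also the sharpest eigendirection along the trajectory, whereas small steps near a regular surface select the flattest normal one. Regular dependence on the initialization survives at singular minima, but the selection rule does not.

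Smoothness of the loss alone is not enough. Let $Z\subset[0,1]$ be a Cantor set of positive measure, and let $f'\ge0$ be smooth and vanish exactly on $Z$. Each gap of $Z$ flows to its left endpoint, while its right endpoint stays fixed. The limit map is therefore discontinuous in every neighborhood of every point of $Z$.

### 5.2 Neural Networks

Consider a network built from affine maps, products, residual connections, softmax, layer normalization with a positive regularizer, and the activations tanh, sigmoid, softplus, SiLU or GELU. Its squared loss and its cross-entropy on a finite sample are elementary and smooth. Differences of logits on test inputs are observables. Hence, for almost every initialization, the eventual predictions of the flow on a finite test set are unchanged by small perturbations of the initialization.

The derivatives of such a network grow polynomially in the weights. The first three derivatives of the cross-entropy $\ell$ in the logits are $O(1-e^{-\ell})=O(\ell)$. Thus (3) holds. For homogeneous networks, the margin grows as soon as the loss falls below an explicit threshold (Lyu and Li, 2020).

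## 6 CONCLUSION

Almost every gradient trajectory of an elementary loss has a robust outcome, whatever the geometry of the minima and whether or not a minimum exists. Three questions are not answered here.

- We prove $C^1$ dependence. Higher regularity is plausible.
- The proof uses the differential equations satisfied by exp, log and erf. It does not cover arbitrary o-minimal structures, nor nonsmooth losses.
- Theorem 4.3 needs a learning rate below a threshold that depends on the initialization. It says nothing about the edge of stability.

## APPENDIX

Section 7 treats the example. Sections 8.1–8.4 construct coordinates along a trajectory. Sections 8.5 and 8.6 build and analyze isolating blocks, and Sections 8.7 and 8.8 prove the main theorems. Quoted results are stated in Section 8.9. We freely use cell decomposition, definable choice and dimension theory (van den Dries, 1998).

## 7 PROOF OF THE TWO-DIMENSIONAL MOTIVATING EXAMPLE

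In the time $s$ defined by $ds=f\,dt$, the flow of (2) is

$$x=\frac{x_0}{1-3x_0s},\qquad y=y_0e^{2s},\qquad t=\int_0^se^{x^3+y^2}\,ds'.$$

As $t\to\infty$, we have $s\to1/(3x_0)$ if $x_0>0$, and $s\to\infty$ otherwise. This gives the three outcomes. If $x_0<0$ and $y_0\neq0$, then $\log t\sim y^2=y_0^2e^{4s}$. Hence $s\sim\frac14\log\log t$ and $x\sim-1/(3s)$. □

## 8 PROOF OF THE GENERAL THEOREMS

### 8.1 Setup

Fix the finitely many subanalytic functions and sets that occur in $f$, $h$ and $\mathcal U$, together with the constant $\sqrt\pi$. By adding the symbols supplied by Theorem 8.9, countably many times over, we obtain a reduct $\mathcal R$ of $\mathbb R_{\rm an}$ with three properties. Its language is countable. The fixed data are definable without parameters. Every function definable without parameters is piecewise a term of that language, with division and roots allowed.

Unless we say otherwise, *definable* means definable in $\mathcal R$ without parameters. There are only countably many definable objects. Auxiliary constants and exponents are taken rational, and *smooth* means $C^r$ with $r$ as large as needed.

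Given a curve $\gamma$ in $\mathbb R^N$, call a definable set *large* if it contains a tail of $\gamma$. The curve is *generic* if every definable set or its complement is large, and every large set has interior. Then the interior of a large set is large, and every definable function is smooth on a large open set.

The germs of definable functions along a generic curve form a model $K$ of the theory of $\mathcal R$. A first-order statement holds in $K$ exactly when it holds eventually along $\gamma$. The rank of $K$ for definable closure, written dcl, is $N$. Every dcl-basis of $K$ is a coordinate system on a large open set. Every element of $K$ has a limit in $[-\infty,\infty]$.

Two positive germs $g,g'\to0$ have the same *scale* if $\log g/\log g'$ is bounded away from $0$ and $\infty$. We call $g$ *faster* than $g'$ if this ratio tends to $\infty$. By Theorem 8.10 there are finitely many scales.

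A *system* $(\gamma,V,\zeta)$ consists of a generic $C^1$ curve $\gamma(\tau)$, a definable vector field $V$, and a germ $\zeta$ of the slowest scale, such that

- $V\zeta=-\zeta$ and $\zeta(\gamma(\tau))=e^{-\tau}$;
- $|\gamma'-V(\gamma)|$ is eventually smaller than each positive element of $K$.

Every germ that tends to zero is bounded in absolute value by some $\zeta^\varepsilon$ with $\varepsilon>0$.

Fix a system and a germ $z$ of the fastest scale. Put

$$v(h)=\lim\frac{\log|h|}{\log z},\qquad \omega=-\frac{Vz}{z}.$$

Then $v$ is a real-valued valuation on $K$, with $v(0)=\infty$. For vectors and matrices, $v$ is the minimum over the entries.

**Lemma 8.1.** *If $h\in K$ is bounded, then $Vh\to0$. Moreover $v(\omega)=0$, and $Vh/(\omega h)\to-v(h)$ for $h\ne0$. In particular,*

$$v(Vh)\ge v(h),\quad\text{with equality if }v(h)\neq0. \tag{5}$$

*Proof.* The germ $Vh$ differs from $(h\circ\gamma)'$ by less than any positive element of $K$, and it has a limit. If $h$ is bounded, that limit must be zero. Taking $h=z^\varepsilon$ gives $\omega z^\varepsilon\to0$ for every $\varepsilon>0$. By l'Hôpital's rule, $\lim\omega=\lim(-\log z)/\tau>0$. Hence $v(\omega)=0$. A second use of the rule, on $\log|h|/\log z$, gives the remaining limit. □

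### 8.2 Local Coordinate System

We distinguish two cases. In **Case I** there are several scales, so $v(\zeta)=0$. In **Case II** there is one scale, and we take $z=\zeta$.

Let $\bar K$ be a maximal definably closed subfield of $K$ on which $v$ is trivial. In Case I we require $\zeta\in\bar K$, which is possible by polynomial boundedness. Let $w$ be a dcl-basis of $\bar K$, with $w_1=\zeta$ in Case I. By Theorem 8.10, each $h$ with $v(h)\ge0$ has a unique *residue* $\bar h\in\bar K$ with $v(h-\bar h)>0$.

Choose positive germs $\mathbf z=(z_1,\dots,z_r)$, with $z_1=z$, whose valuations form a $\mathbb Q$-basis of $v(K^\times)$. A *monomial* is an element $c\,\mathbf z^q$ with $c\in\bar K^\times$ and $q\in\mathbb Q^r$. Each nonzero $h$ has a unique leading monomial $g$, characterized by $v(h-g)>v(h)$. Let $E$ be the ring of finite sums of monomials.

Write $b=(w,\log\mathbf z)$. Derivatives of definable functions with respect to $b$ are definable. By (5) there is $\delta\in(0,1)$ such that

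$$Vb=\bar F(w)+R,\qquad v(R)>\delta. \tag{6}$$

We denote the $w$-components of $\bar F$ by $\bar V$. Its $\log z$-component is $-\bar\omega$.

**Lemma 8.2.** *For each $i\ge1$, the closure of $\bar K[z_1^{\mathbb Q},\dots,z_i^{\mathbb Q}]$ in the valuation topology of $K$ is definably closed. In particular, $(w,\mathbf z)$ is dcl-independent.*

*Proof.* The closure is a ring, and it suffices to check that it is closed under the operations that form terms. Each nonzero element is $g(1+\epsilon)$, where $g$ is a monomial in $z_1,\dots,z_i$ and $v(\epsilon)>0$. Inverses and roots are therefore approximated by binomial sums.

An argument of a restricted analytic function that lies in the unit cube has the form $\bar a+\epsilon$, where $\bar a$ is a point of the cube over $\bar K$ and $v(\epsilon)>0$. The Taylor polynomials at $\bar a$ have coefficients in $\bar K$, and they approximate the value to every order.

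Independence follows because $v(z_{i+1})$ is not the valuation of any element of the closure. □

### 8.3 Important Approximations

**Lemma 8.3.** *The ring $E$ is dense in $K$.*

*Proof.* Let $K_0$ be the closure of $E$, and put $\operatorname{dep}(h)=\sup_{\theta\in K_0}v(h-\theta)$. Repeatedly subtracting leading monomials gives an expansion $g_1+g_2+\cdots$ of $h$ with strictly increasing valuations. Elements of $E$ have finitely many terms. So if the expansion is infinite, then $v(g_j)\uparrow\operatorname{dep}(h)$. A finite depth is never attained.

Suppose that $\lambda=\operatorname{dep}(h)<\infty$. After dropping finitely many terms we have $v(h)>\lambda-\delta$. Put $y_j=V^{j-1}h$ for $1\le j\le N+1$. We show that these elements are independent over $K_0$. This is impossible, since $K$ has rank $N$.

*Step 1: $\operatorname{dep}(c\cdot y)=\lambda$ for every nonzero $c\in\bar K^{N+1}$.* Let $V_0$ be the derivation of $E$ given by the vector field $\bar F$ in the coordinates $b$. It sends a monomial to zero or to a monomial with the same exponent. By (5) and (6),

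$$v(V^jg-V_0^jg)\ge v(g)+\delta$$

for each monomial $g$. Also $V_0g\ne0$ when $v(g)\neq0$.

A nonzero operator $L_0=\sum_jc_jV_0^{j-1}$ of order $d$ kills monomials with at most $d$ distinct exponents. This is clear for $d=0$. In general, if $L_0g=0$, then $L_0(gu)/g=L_1V_0u$ for an operator $L_1$ over $\bar K$ of order $d-1$. For each killed monomial $g'$ with a different exponent, $L_1$ kills the nonzero monomial $V_0(g'/g)$. The claim follows by induction.

For every $J$ we have

$$v\Big(c\cdot y-\sum_{j<J}L_0g_j\Big)\ge v(g_J).$$

All but finitely many $L_0g_j$ are monomials of valuation $v(g_j)$. Thus $c\cdot y$ has an infinite expansion whose valuations tend to $\lambda$.

*Step 2.* We show by induction on $k$ that every $K_0$-definable subset of $K^k$ containing $y=(y_1,\dots,y_k)$ contains a ball

$$\mathcal B_\varepsilon=\{Y\in K^k:v(Y-y)\ge\lambda-\varepsilon\},\qquad\varepsilon>0.$$

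This implies independence. The balls are convex, and by Step 1 they contain points of $K_0^k$.

By cell decomposition, it suffices to show that $\Psi(Y)=Y_k-g(Y_1,\dots,Y_{k-1})$ has a constant nonzero sign on some ball, for each $K_0$-definable $g$. By the induction hypothesis, $g$ is $C^1$ on a ball. Choose $q$, a nonzero $c\in\bar K^k$ and $\varepsilon>0$ such that

$$|\mathbf z^{-q}\nabla\Psi-c|\le z^{2\varepsilon}$$

holds at $y$. This condition involves only $Y_1,\dots,Y_{k-1}$, so it holds on some $\mathcal B_{\varepsilon'}$ with $\varepsilon'\le\varepsilon$. Take $\theta\in K_0^k\cap\mathcal B_{\varepsilon'}$. The mean value theorem gives

$$\mathbf z^{-q}\Psi(y)=\mathbf z^{-q}\Psi(\theta)+c\cdot(y-\theta)+e,\qquad v(e)\ge\lambda+\varepsilon.$$

By Lemma 8.2, $\Psi(\theta)\in K_0$. Step 1 then shows that $\lambda'=v(\mathbf z^{-q}\Psi(y))<\lambda$. On a smaller ball $\mathcal B_{\varepsilon''}$ with $\lambda-\varepsilon''>\lambda'$, the function $\mathbf z^{-q}\Psi$ changes only by elements of valuation greater than $\lambda'$. Its sign is therefore constant and nonzero there. □

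**Lemma 8.4.** *Every large set in the $(w,\mathbf z)$-space contains a set*

$$\{w\in\bar{\mathcal C},\quad 0<z\le h_0(w),\quad z^{\beta_i}\le z_i\le z^{\alpha_i}\ \ (i\ge2)\}, \tag{7}$$

*where $\bar{\mathcal C}$ is large and open, $h_0>0$ is definable and continuous, and $\alpha_i<v(z_i)<\beta_i$. Moreover, $v(D_bh)\ge v(h)$ for $h\in\operatorname{dcl}(w,\mathbf z)$.*

*Proof.* The set contains a large open cell. By Lemma 8.2, the functions that bound $z_i$ in this cell have valuations different from $v(z_i)$. For $i\ge2$ we can therefore insert rational powers of $z$ between them and $z_i$, after shrinking the base. Do this for $i=r,\dots,2$. The bounds for $z$ lie in $\bar K\cup\{\pm\infty\}$, so the lower one is at most zero. This gives (7).

Suppose that a partial derivative $h'$ of $h$ has $v(h')<\alpha<\alpha+2\varepsilon<v(h)$. Then $|h'|>z^\alpha$ and $|h|<z^{\alpha+2\varepsilon}$ on a set (7). Since $z^\varepsilon$ is smaller than every positive element of $\bar K$, this set eventually contains the coordinate segments of length $z^\varepsilon$ that start at $b(\tau)$. This contradicts the mean value theorem. □

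### 8.4 Eigenvalues of the Linearized Equation

Put $\partial=V/\omega$. By Lemma 8.1, $\partial h=O(|h|)$ for each $h\in K[i]$. Here $O(\cdot)$ hides a real constant. The substitution $\xi\mapsto P\xi$ turns the equation $\partial\xi=A\xi$ into the one with matrix

$$P[A]=PAP^{-1}+(\partial P)P^{-1}.$$

**Lemma 8.5.** *There are constants $c_m$ with the following property. If $A\in K^{m\times m}$ and $A=O(\Lambda)$ with $1\le\Lambda\in K$, then there is $P$ with $P^{\pm1}=O(\Lambda^{c_m})$ such that $P[A]=\Delta+O(1)$. Here $\Delta$ is block diagonal, with blocks $(\mu)$ or $\left(\begin{smallmatrix}\mu&-\nu\\ \nu&\mu\end{smallmatrix}\right)$.*

*Proof.* We use induction on $m$. At the same time we prove the analogous statement over $K[i]$, with $\Delta$ diagonal. Scalar summands pass through $P[\cdot]$ unchanged, so assume that $\operatorname{tr}A=0$ and $m\ge2$. Every $P[A]$ then has trace $\partial\det P/\det P=O(1)$.

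By Theorem 8.11, some $P[A]$ is a companion matrix. Let $a_j$ be the coefficient of degree $m-j$ in its characteristic polynomial, and let $\Lambda'=\max(1,\max_j|a_j|^{1/j})$. Rescaling the coordinates by powers of $\Lambda'$ gives a new $P$ such that

$$P[A]=O(\Lambda'),\quad\text{and }\lim P[A]/\Lambda'\text{ is not nilpotent if }\Lambda'\to\infty. \tag{8}$$

Next we bound $P$. Unitary substitutions act by conjugation up to $O(1)$. By the singular value decomposition we may thus assume that $P=\operatorname{diag}(\sigma_1\ge\dots\ge\sigma_m)$. Replace each ratio $\sigma_i/\sigma_{i+1}$ that exceeds $\Lambda$ by $\Lambda$, and normalize $\sigma_m=1$. The altered ratios cut the indices into groups.

Entries within a group change by $O(1)$. Entries above the diagonal blocks decrease in modulus. Entries below them are $O(1)$ both before and after the change. Hence (8) persists. Now $P^{\pm1}=O(\Lambda^{m-1})$, and consequently $\Lambda'=O(\Lambda^m)$.

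If $\Lambda'$ is bounded, we are done. Otherwise the limit in (8) is traceless and not nilpotent, so it has two distinct eigenvalues. Split its spectrum into two nonempty parts. Over $K$, choose the parts invariant under conjugation, unless the spectrum is a single conjugate pair. The corresponding spectral projectors of $P[A]/\Lambda'$ are bounded.

After a substitution that is bounded together with its inverse, the matrix is therefore $A_0+A_1$. Here $A_0$ commutes with a constant matrix $J$, and $A_1=O(1)$ anticommutes with it. The matrix $J$ is $\operatorname{diag}(I,-I)$, or the standard complex structure in the exceptional case.

The two parts of the spectrum are disjoint, so $Y\mapsto[A_0/\Lambda',Y]$ has an invertible limit on the matrices that anticommute with $J$. Solve $[A_0,Y]=A_1$ and substitute $I+Y$. The result is $A_0+O(\|A_1\|/\Lambda')$. Repeat this until $A_1=O(\Lambda'^{-2c})$, where $c=\max_{m'<m}c_{m'}$. Finally, apply the induction hypothesis to the two blocks of $A_0$, or to $A_0$ as a complex matrix of size $m/2$. The transformed $A_1$ is $O(1)$. □

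### 8.5 Existence of Isolating Blocks

Let $\psi_\tau$ be the flow of $V$. Its linearization preserves $\ker d\zeta$. For a field $Q$ of quadratic forms on $\ker d\zeta$, let $\dot Q$ denote its derivative along the linearized flow. All inequalities between forms are understood on $\ker d\zeta$.

A *block of index $k$* is a set

$$\Omega=\{p\in\mathcal N:\ g_j(p)\ge0,\ |u_i(p)|\le1\ \text{ for all }i,j\}$$

together with such a form $Q$. Here $\mathcal N$ is open and has coordinates $(\zeta,c,u)$, the vector $u\in\mathbb R^k$ is divided into groups $u_i$, and there are finitely many $g_j$. All data are definable and smooth. Let $\mathbb B$ be the product of the balls $|u_i|\le1$. We require the following.

**(B1)** On $\Omega$, we have $Vg_j>0$ where $g_j=0$, and $V|u_i|^2>0$ where $|u_i|=1$.

**(B2)** The union $\Omega'$ of the full discs $\{(\zeta,c)\}\times\mathbb B$ that lie in $\Omega$ is large.

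**(B3)** On $\Omega$, the form $\dot Q$ is positive definite, $|Q|\le C\dot Q$, and $Q\le\zeta|du|^2$. Also, $Q$ is positive definite on the planes $dc=0$.

**Proposition 8.6.** *Let a system be given. Let $\mathcal C$ be large, let $\rho$ be of the fastest scale, and let $h_1,\dots,h_s\in K$ tend to zero. There is a block $\Omega\subset\mathcal C$ such that the sets $\Omega\cap\{\rho\ge\varepsilon\}$, $\varepsilon>0$, are compact, and such that for some $C,\varepsilon_1>0$,*

$$|dh_i|^2\le C\zeta^{\varepsilon_1}\dot Q\quad\text{on }\Omega. \tag{9}$$

*Proof.* We use induction on $N$. Case II does not need the induction hypothesis.

Complete $(w,\mathbf z)$ to a basis $(w,\mathbf z,y)$, with $y\in K^m$. Shrink $\mathcal C$ so that it is open, these germs are coordinates on it, all data are smooth, and $\rho$ is bounded by a positive power of $z$. It then suffices to prove compactness with $z$ in place of $\rho$. Append the germs $h_i-\bar h_i$ to the vector $R$ of (6), decreasing $\delta$ if necessary.

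*Step 1: normal coordinates.* In this step, $B$ denotes an exponent that may grow from line to line. It does not depend on the approximations $\theta_0,\theta$ or on the number $M$ chosen below.

Write $Vb=F(b,y)$ and $Vy=G(b,y)$. Distances and suprema are definable. Hence, eventually along $\gamma$, the ball $\{(b,Y):|Y-y|\le z^B\}$ lies in $\mathcal C$, and $F,G,R$ and their first two derivatives are bounded on it by $z^{-B}$. For $\theta\in E^m$ in this ball, put

$$A_\theta=D_yG(b,\theta)-D_b\theta\,D_yF(b,\theta).$$

By Lemma 8.4, $v(A_\theta)\ge-B$ and $v(A_\theta-A_{\theta'})\ge v(\theta-\theta')-B$.

Apply Lemma 8.5 to $A_{\theta_0}/\omega$. The resulting matrix satisfies $v(P^{\pm1})\ge-B$, whatever $\theta_0$ is. By Lemma 8.3 we may therefore fix $\theta_0$ so close to $y$ that every $\theta$ at least as close satisfies

$$(VP)P^{-1}+PA_\theta P^{-1}=\operatorname{diag}(\Delta^s,\Delta^u)+O(\omega), \tag{10}$$

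with a constant independent of $\theta$. Here $\Delta^s$ is $\omega$ times the blocks with $\mu\to-\infty$. The matrix $\Delta^u$ is $\omega$ times the other blocks, with each bounded $\mu$ replaced by zero. By density and (5), we may move the entries of $P$, $\Delta^s$ and $\Delta^u$ into $E$, keeping (10) and the form of the blocks.

Replace $y$ by the coordinate $a=(a^s,a^u)=P(b)(y-\theta(b))$, and write $Va=H(b,a)$. For $|a|\le z^B$, the first two derivatives of $R$ and $H$ in $(b,a)$ are bounded by $z^{-B}$. The matrix $D_aH(b,0)$ differs from the left side of (10) by a term of valuation at least $v(y-\theta)-B$. The germ $a$ has valuation at least $v(y-\theta)-B$. By (5) the same holds for $Va$, and therefore for $H(b,0)$. Likewise $v(R(b,0))>\delta$ when $\theta$ is close to $y$. Lemma 8.4 transfers the last two bounds to $D_bH(b,0)$ and $D_bR(b,0)$.

We conclude that there are constants $B$ and $C_0$ with the following property. For every large $M$, a sufficiently close $\theta$ makes the following statements eventually true for all $|a|\le2z^M$. The point $(b,a)$ lies in $\mathcal C$, and

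$$\begin{gathered}
|R|+\|D_bR\|\le z^\delta,\qquad \|D_aR\|\le z^{-B},\\
|H(b,0)|\le z^{M+1},\qquad \|D_bH\|\le z^{M-B},\qquad \|D_aH-\operatorname{diag}(\Delta^s,\Delta^u)\|\le C_0\bar\omega,\\
\langle\Delta^s\xi,\xi\rangle\le-4M\bar\omega|\xi|^2,\qquad\langle\Delta^u\xi,\xi\rangle\ge0.
\end{gathered} \tag{11}$$

Fix such an $M\ge\max(4C_0+4,\,2B+2)$ and such a $\theta$. These statements define a large set of $(w,\mathbf z)$. Its interior contains a set of the form (7).

*Step 2: the slow variables.* By Lemma 8.1, we may shrink $\bar{\mathcal C}$ so that $\bar\omega\ge1$ on it, and so that the $\log z_i$-component of $-\bar F/\bar\omega$ stays in a compact subinterval of $(\alpha_i,\beta_i)$.

In Case I, $(w,\bar V,\zeta)$ is a system of lower dimension, with field $\bar K$. Let $\bar\rho$ be of the fastest scale of $\bar K$. By Lemma 8.1 we may assume that on $\bar{\mathcal C}$,

$$0<\bar\rho\le\tfrac12,\qquad 1+|\bar V\log\bar\rho|\le\zeta^{\varepsilon_0}\bar\omega$$

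for some $\varepsilon_0>0$. Induction gives a block $(\bar\Omega,\bar Q)$ in $\bar{\mathcal C}$ for $\bar\rho$ and the $\bar h_i$.

By compactness and polynomial boundedness, each continuous definable function on a relatively closed subset of $\bar\Omega$ is bounded by a power of $1/\bar\rho$. So for large $L$, the condition $z\le\bar\rho^L$ implies $z\le\min(h_0,\zeta)$. It also bounds the following quantities by $z^{-\delta/8}$:

- the norms of $D\bar F$, $\bar Q$, $D\bar Q$, $d\bar g_j$, $d\bar u$ and $d\log\bar\rho$;
- the reciprocals of the positive derivatives in (B1);
- the reciprocal of the least eigenvalue of $\dot{\bar Q}$.

We impose $w\in\bar\Omega$, $z\le\bar\rho^L$ and $\zeta\le\zeta_0$, where $L\zeta_0^{\varepsilon_0}<1/2$.

In Case II, nonzero elements of $\bar K$ have finite nonzero limits. Thus $\bar h_i=0$, and $\bar V=0$ by Lemma 8.1. Applying this remark to the distance from $w$ to the complement of $\bar{\mathcal C}$, we see that $w$ converges to a point of $\bar{\mathcal C}$. Choose a closed ball $|w-w_0|\le r_0$ in $\bar{\mathcal C}$ with that point in its interior. We impose

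$$|w-w_0|^2+\zeta^{\delta/8}\le r_0^2,\qquad\zeta\le\zeta_0,$$

with $\zeta_0$ small, and put $\bar Q=-\zeta^{\delta/8}|dw|^2$. There is no $\bar u$. For the field given by $w'=0$ and $\zeta'=-\zeta$, the relevant quantities in the list above are again $O(z^{-\delta/8})$.

In both cases, define $\Omega$ by these conditions together with

$$z^{\beta_i}\le z_i\le z^{\alpha_i},\qquad|a^s|\le z^M,\qquad|a^u|\le z^M.$$

Put $u=(\bar u,z^{-M}a^u)$. The coordinates $(\zeta,c)$ consist of the remaining slow coordinates, $\mathbf z$ and $a^s$. By increasing $L$ or decreasing $\zeta_0$, we can make $z$ uniformly as small as we wish on $\Omega$. In particular, $\bar\omega/2\le\omega\le2\bar\omega$ there.

The sets $\Omega\cap\{z\ge\varepsilon\}$ are compact. Property (B2) is immediate in Case II. In Case I it holds because the minimum of $\bar\rho^L$ over the disc through $w$ is a positive element of $\bar K$, and so eventually exceeds $z$.

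*Step 3: the boundary.* On the slow faces, $R$ perturbs a derivative of size at least $z^{\delta/8}/C$ by $O(z^{7\delta/8})$, so the sign is kept. The faces for $z_i$ are crossed inward by the choice of $\bar{\mathcal C}$. The face $\zeta=\zeta_0$ is also crossed inward. In Case I,

$$V\log(\bar\rho^L/z)\ge\bar\omega\big(\tfrac12-L\zeta^{\varepsilon_0}\big)>0.$$

By (11), $|H-\operatorname{diag}(\Delta^s,\Delta^u)a|\le(2C_0+1)\bar\omega z^M$. On the faces $|a^u|=z^M$ and $|a^s|=z^M$ this gives, respectively,

$$V(z^{-M}|a^u|)\ge(\tfrac M2-2C_0-1)\bar\omega>0,\qquad V(z^{-M}|a^s|)\le(-2M+2C_0+1)\bar\omega<0.$$

This proves (B1).

*Step 4: the quadratic form.* Put

$$\xi_w=dw,\qquad\xi_z=z^{\delta/2}d\log\mathbf z,\qquad\xi_a=z^{-M/2}da,$$

and let $\nu^2=|\xi_w|^2+|\xi_z|^2+|\xi_a|^2$. Define

$$Q=\bar Q(\xi_w)-|\xi_z|^2+|\xi_a^u|^2-|\xi_a^s|^2.$$

By (11), $|dR|=O(z^{\delta/2}\nu)$. The linearized equations are

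$$\begin{aligned}
\dot\xi_w&=D\bar V\,\xi_w+O(z^{\delta/2}\nu),\\
\dot\xi_z&=-\tfrac\delta2\omega\,\xi_z+O(z^{3\delta/8}\nu),\\
\dot\xi_a&=(\tfrac M2\omega+D_aH)\,\xi_a+O(z^{\delta/2}\nu).
\end{aligned}$$

Therefore

$$\dot Q\ge\dot{\bar Q}(\xi_w)+\tfrac\delta2|\xi_z|^2+|\xi_a|^2-Cz^{3\delta/8}\nu^2.$$

The first three terms sum to at least $z^{\delta/8}\nu^2/C$. For small $z$, the form $\dot Q$ is thus at least half of that sum. This gives positivity and $|Q|\le C\dot Q$. It also gives (9), since $dh_i-d\bar h_i$ is a component of $dR$.

On the planes $dc=0$ we have $Q=\bar Q(\xi_w)+|\xi^u_a|^2$, which is positive definite. Finally, with $u'=z^{-M}a^u$,

$$|\xi^u_a|^2\le2z^M\big(|du'|^2+M^2|d\log z|^2\big)\le\zeta|du'|^2+|\xi_z|^2.$$

Hence $Q\le\zeta|du|^2$, and (B3) holds. □

### 8.6 Trajectories That Stay in a Block

Call a block *complete* if orbit segments in $\Omega$ that have bounded duration and start in a compact subset of $\Omega$ all lie in a compact subset of $\Omega$. Let $\mathcal W$ be the set of points whose forward orbit stays in $\Omega$ forever. For a complete block, $\mathcal W$ is closed in $\Omega$. For $p\in\mathcal W$, put

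$$\mathcal T(p)=\{\xi\in\ker d\zeta:\ Q(D\psi_\tau\xi)\le0\text{ for all }\tau\ge0\}.$$

For $\xi\in\mathcal T(p)$ we have

$$\int_0^\infty\dot Q(D\psi_\tau\xi)\,d\tau\le|Q(\xi)|. \tag{12}$$

For any other $\xi\in\ker d\zeta$ the integral is infinite, because $Q$ increases and $Q\le C\dot Q$. Since $\dot Q$ is positive definite, $\mathcal T(p)$ is a linear subspace. It meets the plane $dc=0$ trivially, so its codimension in $\ker d\zeta$ is at least $k$.

**Lemma 8.7.** *Let $\Omega$ be complete. Within $\operatorname{int}\Omega'$ and within each level of $\zeta$, the set $\mathcal W$ is a $C^1$ submanifold of codimension $k$ with tangent spaces $\mathcal T$.*

*Proof.* By (B1), an orbit can leave $\Omega$ only at a point where some $|u_i|=1$, and at such a point it leaves at once. This settles the case $k=0$.

Let $k\ge1$. Fix the level of $\zeta$, and let $c$ range over a small closed ball whose discs lie in $\Omega$. Let $\Sigma_{\tau,c}$ be the set of $u$ whose orbit stays in $\Omega\cap\{u\in\operatorname{int}\mathbb B\}$ during $[0,\tau]$. This condition is open in $(\tau,c,u)$. For fixed $c$, consider the map

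$$\{(\tau,u):u\in\Sigma_{\tau,c}\}\to[0,\infty)\times\operatorname{int}\mathbb B,\qquad(\tau,u)\mapsto\big(\tau,\,u(\psi_\tau(c,u))\big).$$

By (B3), its derivative in $u$ expands all vectors by a factor of at least $e^{\tau/2}/C$. It is therefore a local homeomorphism.

The map is also proper. By completeness, a limit of such orbit segments lies in $\Omega$. If the limit ends in $\{u\in\operatorname{int}\mathbb B\}$, it cannot have touched an exit face earlier. The map is thus a covering, and it has one sheet, as one sees at $\tau=0$.

It follows that each $\Sigma_{\tau,c}$ is mapped diffeomorphically onto the convex set $\operatorname{int}\mathbb B$, and has diameter $O(e^{-\tau/2})$. Let $G_\tau(c)$ be the point sent to $0$. It is $C^1$ in $c$ by the implicit function theorem. The sets $\Sigma_{\tau,c}$ are nested, so $G_\tau$ converges uniformly to a function $G$ whose graph is $\mathcal W$.

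A tangent vector to the graph of $G_\tau$ has $du=0$ at time $\tau$. Hence it has $Q\le0$ at that time and at all earlier times. If $\tau_j\to\infty$ and $c_j\to c$, every limit of the corresponding tangent spaces lies in $\mathcal T(c,G(c))$. It equals that space by dimension. So $DG_{\tau_j}(c_j)$ converges to the slope of $\mathcal T(c,G(c))$, and $DG_\tau$ converges locally uniformly. □

### 8.7 Proof of Theorems 4.1 and 4.2

*Step 1: generic initializations.* The structure $\mathcal R^+=(\mathcal R,\exp,\operatorname{erf})$ is o-minimal and has a countable language. Apply Theorem 8.8 to the potential $t-f(x)$, with the frozen coordinates fixed. It shows that the curve $(t,\phi_t(x_0))$ eventually lies in, or eventually avoids, each $\mathcal R^+$-definable set.

The map $(t,x)\mapsto(t,\phi_t(x))$ is a diffeomorphism onto its image. By Fubini's theorem and countability, the curve is generic for $\mathcal R^+$ for almost every $x_0\in\mathcal G$. Fix such an $x_0$.

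*Step 2: lifting to a subanalytic vector field.* List the functions $a_1,\dots,a_J$ of $(t,x)$ that occur in the evaluation of $f$, $X$ and $h$, beginning with the coordinates. Each later one is a subanalytic function of earlier ones, or the exp, log, erf or a partial derivative of an earlier one. We list $e^{-a_i^2}$ before $\operatorname{erf}(a_i)$.

Let $K$ be the $\mathcal R$-definable closure of their germs. By the chain rule and induction along the list, $K$ is closed under the partial derivatives $\partial_l$ in $(t,x)$. Choose a basis $\iota=(t,x,e)$ of $K$ among the $a_j$. The curve $\gamma=\iota(t,\phi_t(x_0))$ is generic for $\mathcal R$, and its field is $K$. Write $a_j=A_j\circ\iota$ and $\partial_le=E_l\circ\iota$ with $A_j,E_l$ definable. Put $D_l=\partial_l+E_l\cdot\partial_e$, so that $(D_lA)\circ\iota=\partial_l(A\circ\iota)$.

The following statements are definable and hold along a tail of $\gamma$. They therefore hold on a large open set $\mathcal C_0$, which we take to lie over $\mathcal U$, with all data smooth.

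- The fields $D_l$ commute.
- The subanalytic steps and the derivative steps of the list hold for the $A_j$, with $D_l$ in place of $\partial_l$.
- The other steps hold in differentiated form. For instance, $D_lA_j=A_jD_lA_i$ if $a_j=e^{a_i}$. The arguments of logarithms have constant sign.

Let $\mathcal L$ be the connected leaf of the distribution $\mathcal D=\operatorname{span}(D_l)$ in $\mathcal C_0$ that contains the tail of $\gamma$. Let $\pi$ be the projection to $(t,x)$. The differentiated relations integrate along $\mathcal L$, and their constants of integration are fixed on $\gamma$. By induction on $j$, we get $A_j=a_j\circ\pi$ on all of $\mathcal L$. In particular, $\mathcal L$ is the graph of $e$ over an open set, and on it $h$ and $X$ agree with smooth definable functions, for which we keep the same letters. The field

$$V^0=D_t+\sum_lX_lD_l$$

is tangent to $\mathcal L$, and its orbits in $\mathcal L$ project to trajectories of $X$.

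Let $\zeta=\rho_0,\rho_1,\dots,\rho_\ell$ represent the scales of $K$, from slowest to fastest. Put $V=-\zeta V^0/(V^0\zeta)$ and parametrize $\gamma$ by $\tau=-\log\zeta$. This is a system.

By Lemma 8.1, $\rho_j^\varepsilon V\log\rho_j\to0$ for each $\varepsilon>0$. So $V\log\rho_j$ is bounded or grows at a slower scale than $1/\rho_j$. We may thus assume that on $\mathcal C_0$, for some $\varepsilon,L>0$,

$$V^0\zeta<0,\qquad t\ge\zeta^{-\varepsilon},\qquad0<\rho_j<1,\qquad|V\log\rho_j|\le\rho_{j-1}^{-L}\quad(j\ge1). \tag{13}$$

Over bounded times, (13) bounds $\rho_0,\rho_1,\dots,\rho_\ell$ from below, one after another. Hence the blocks that Proposition 8.6 provides inside $\mathcal C_0$, with $\rho=\rho_\ell$, are complete. The distribution $\mathcal D_0=\mathcal D\cap\ker d\zeta$ is invariant under the flow of $V$ in $\mathcal C_0$.

For large $T$ and $x$ near $x_0$, move the point $\iota(T,\phi_T(x))$ along $V$ to the level of $\zeta$ reached by $x_0$ at time $T$. This defines a local $C^1$ diffeomorphism $\chi_T$ from a neighborhood of $x_0$ into that level of $\mathcal L$. The image of $D\chi_T$ is $\mathcal D_0$.

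*Step 3: a density argument.* Consider the sets

$$\{x:\ \iota(T,\phi_T(x))\in\mathcal W\},$$

for all choices of $\iota$, all complete blocks with their vector fields, and all integers $T$. This is a countable family of Borel sets. After discarding another null set, we may assume that $x_0$ is a Lebesgue density point of each member that contains it.

Among the complete blocks of our system in $\mathcal C_0$, let $(\Omega_1,Q_1)$ have maximal index $k_1$. For a large integer $T$, the point $\chi_T(x_0)$ lies in $\mathcal W_1\cap\operatorname{int}\Omega_1'$. By Lemma 8.7, $\mathcal W_1$ is given near this point, within the level, by a $C^1$ equation $u=G(c)$. The function $(u-G(c))\circ\chi_T$ vanishes on a set of density one at $x_0$, so its derivative at $x_0$ vanishes. Thus $\mathcal D_0\subset\mathcal T_1$ at $\chi_T(x_0)$. It follows that the definable set

$$\mathcal C_1=\{p\in\Omega_1:\ Q_1\le0\text{ on }\mathcal D_0(p)\}$$

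is large.

*Step 4: all neighbors are trapped.* Let $\mathcal C$ be any large set, and let $u^{(1)}$ denote the exit coordinates of $\Omega_1$. Apply Proposition 8.6 to $\mathcal C\cap\mathcal C_1$, with the components of $\zeta^{1/2}u^{(1)}$ among the $h_i$. We obtain a complete block $(\Omega_2,Q_2)$ of index $k_2\le k_1$. On it,

$$Q_1\le\zeta|du^{(1)}|^2\le C\dot Q_2.$$

Let $p\in\mathcal W_2\cap\operatorname{int}\Omega_2'$. If $\xi\in\mathcal T_2(p)$, then by (12) the increasing function $Q_1(D\psi_\tau\xi)$ never becomes positive. So $\mathcal T_2(p)\subset\mathcal T_1(p)$. The first space has codimension $k_2$, and the second has codimension at least $k_1$. They are therefore equal.

The orbit of $p$ stays in $\mathcal C_1$ and $\mathcal D_0$ is invariant, so

$$\mathcal D_0(p)\subset\mathcal T_1(p)=\mathcal T_2(p).$$

By Lemma 8.7, the smooth vector fields that span $\mathcal D_0$ are tangent to $\mathcal W_2$ at all such points. Their local flows therefore preserve $\mathcal W_2$. Consequently, for a fixed large $T$, we have $\chi_T(x)\in\mathcal W_2$ for all $x$ near $x_0$.

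The orbits of these points stay in $\mathcal L\cap\mathcal C$ forever, and $t\to\infty$ along them by (13). Choosing $\mathcal C$ so that $h$ and $V^0h$ have constant signs proves Theorem 4.1.

*Step 5: differentiability.* If $h\to\pm\infty$ along $\gamma$, include a condition $\pm h\ge\zeta^{-\varepsilon}$ in $\mathcal C$. Then $h_\infty=\pm\infty$ near $x_0$.

Otherwise $Vh\to0$ by Lemma 8.1. Include a condition $|Vh|\le\zeta^\varepsilon$ in $\mathcal C$, and include $Vh$ among the $h_i$. Then $h\circ\psi_\tau\circ\chi_T$ converges uniformly to $h_\infty$. For $\xi$ in the image of $D\chi_T$, the estimates (9) and (12) and the Cauchy–Schwarz inequality give

$$\int_\tau^\infty\big|d(Vh)(D\psi_\sigma\xi)\big|\,d\sigma\le Ce^{-\varepsilon_1\tau/2}|Q_2(\xi)|^{1/2}.$$

So the first derivatives also converge uniformly near $x_0$, and $h_\infty$ is $C^1$.

Finally, apply this to $|x|$ and to the components of $X/|X|$. The unit velocity has a limit that is $C^1$ in the initialization. Integration shows that this limit is $\boldsymbol d$ for divergent trajectories and $-\boldsymbol d$ for convergent ones. □

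### 8.8 Proof of Theorem 4.3

We use Theorems 4.1 and 4.2 for countably many observables, all with rational constants, and take $x_0$ outside their exceptional sets. Write $s=1+t$.

*Step 1: bounds near the trajectory.* The energy identity gives $|\phi_t|=O(\sqrt t)$ along the trajectory of $x_0$. By (3), the derivative of $1/f(\phi_t)$ then grows at most polynomially. The margin condition yields $|\phi_t|=O(\log^{1/\kappa}t)$.

By Theorem 8.8, each component of the velocity is eventually monotone and of constant sign. Comparing it with the displacements over $[t/2,t]$ and $[t,2t]$ gives $|\dot\phi_t|\le t^{-1+o(1)}$. Hence $f(\phi_t)=\int_t^\infty|\dot\phi|^2\le t^{-1+o(1)}$.

By Theorem 4.1, the inequalities $(1+|\phi_t|)^q\le t^{1/20}$ and $f(\phi_t)\le t^{-19/20}$ hold for all $t\ge T$ and all initial points in a closed ball $U$ of radius $r\le1$ around $x_0$. By (3), $f$ changes by a bounded factor within distance $s^{-1/2}$ of $\phi_t(U)$. In that neighborhood, for all $t\ge0$,

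$$\|\nabla^jf\|\le Cs^{-9/10},\qquad j=1,2,3. \tag{14}$$

By Theorem 4.2 we may also assume that all trajectories from $U$ diverge and that $\boldsymbol d$ is Lipschitz on $U$.

*Step 2: the linearized flow.* Let $\lambda_1\le\dots\le\lambda_n$ be the eigenvalues of the Hessian. Let $O$ be an orthonormal eigenframe, chosen as a semialgebraic function of the Hessian. Choose $\frac12<\alpha<\beta<\beta'<\frac34$ such that no limit $\lim s\lambda_i$ along the trajectory of $x_0$ lies in $[\alpha,\beta']$. Let $\sigma>0$ be small, depending only on $\beta$ and $\beta'$.

By Theorem 4.1, after shrinking $U$ and increasing $T$, there is $m$ such that $s\lambda_i\le\alpha$ for $i\le m$ and $s\lambda_i\ge\beta'$ for $i>m$. We may also assume that $s\lambda_1+1$ has constant sign, and that the entries of $O$ are $C^1$, monotone in $t$, and confined to arbitrarily short intervals. In the frame $O$, the linearized flow therefore reads

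$$\dot\xi=(-\operatorname{diag}(\lambda_i)+S)\,\xi,\qquad S^\top=-S,\qquad\int_T^\infty\|S\|\,dt\le\sigma.$$

Let $E_i$ be the span of the first $i$ coordinates. The diagonal part does not increase the angle between $\xi$ and $E_i$, and $S$ changes this angle at rate at most $\|S\|$. So a solution with $\xi(T)\in E_i$ stays within angle $\sigma$ of $E_i$. The norm of its projection to $E_i$ has logarithmic derivative at least $-\lambda_i-\|S\|\tan\sigma$. Hence

$$|\xi(t)|\ge\tfrac12|\xi(t')|\exp\Big(-\int_{t'}^t\lambda_i\Big),\qquad T\le t'\le t. \tag{15}$$

Suppose that $s\lambda_1\le-1$. Take a short integral curve of the first eigenvector in $\phi_T(U)$. By (15), its tangent vectors grow at least linearly in $t$, and they stay close to one fixed direction. Its endpoints then separate linearly, which contradicts Step 1. Thus $s\lambda_1>-1$.

*Step 3: choice of the flow line.* Put $s_k=1+k\eta$ and $e_k(p)=x_k-\phi_{k\eta}(p)$. Define

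$$\mathcal E_k=\min_{p\in U}\Big\{|p-x_0|^2+s_k^{2\beta}|e_k(p)|^2+\eta\sum_{j<k}|e_j(p)|^2\Big\}.$$

Then $\mathcal E_0=0$. Suppose that $\mathcal E_k<r^2$, so that a minimizer $p$ is interior. Let $e=e_k(p)$, and let $H$ be the Hessian at $\phi_{k\eta}(p)$. We claim that for small $\eta$,

$$s_{k+1}^{2\beta}|(I-\eta H)e|^2\le s_k^{2\beta}|e|^2+C\eta\,s_k^{-1-2(\beta-\alpha)}\mathcal E_k. \tag{16}$$

This is clear for $k\eta\le T$. At later times,

$$\Big(\frac{s_{k+1}}{s_k}\Big)^{2\beta}(1-\eta\lambda_i)^2\le\begin{cases}1+C_1\eta/s_k,&i\le m,\\ 1-c_1\eta/s_k,&i>m,\end{cases}$$

where $C_1,c_1>0$ depend only on $\beta$ and $\beta'$. Let $e'$ be the projection of $e$ to $E_m$, and put $c_2=\sqrt{c_1/(C_1+c_1)}$. Then (16) holds unless $|e'|>c_2|e|$, so assume the latter. We take $\tan\sigma\le c_2/2$.

By Step 2, the map that sends $\xi(T)\in E_m$ to the projection of $\xi(k\eta)$ onto $E_m$ is injective. It is therefore onto. Choose the solution whose projection is $e'/|e'|$, and extend it back to time zero. It satisfies

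$$\langle\xi(k\eta),e\rangle\ge\tfrac{c_2}2|e|,\qquad|\xi(j\eta)|\le C(s_k/s_j)^\alpha\quad(0\le j\le k).$$

The second bound follows from (15) and from compactness on $[0,T]$. Stationarity of $p$ in the direction $\xi(0)$ gives

$$s_k^{2\beta}\langle\xi(k\eta),e\rangle=\langle\xi(0),p-x_0\rangle-\eta\sum_{j<k}\langle\xi(j\eta),e_j(p)\rangle\le Cs_k^\alpha\sqrt{\mathcal E_k},$$

because $\eta\sum_js_j^{-2\alpha}\le C$. Thus $s_k^{2\beta}|e|^2\le Cs_k^{-2(\beta-\alpha)}\mathcal E_k$, which proves (16).

*Step 4: summation.* We have $|e|\le s_k^{-1/2}$. By (14) and Taylor's formula,

$$e_{k+1}(p)=(I-\eta H)e+O\big(\eta s_k^{-9/10}|e|^2\big)+O\big(\eta^2s_k^{-9/5}\big).$$

Use $p$ as a competitor for $\mathcal E_{k+1}$. Since $\frac12<\beta<\frac34$, inequality (16) gives, for some $\varepsilon>0$,

$$\sqrt{\mathcal E_{k+1}}\le\big(1+C\eta s_k^{-1-\varepsilon}\big)\sqrt{\mathcal E_k}+C\eta^2s_k^{-1-\varepsilon}.$$

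The sum $\eta\sum_ks_k^{-1-\varepsilon}$ is bounded uniformly for $\eta\le1$. By induction, $\mathcal E_k\le C\eta^2<r^2$ for all $k$ when $\eta$ is small.

Any limit point $p_\eta$ of the minimizers satisfies (4). In particular, $x_k-\phi_{k\eta}(p_\eta)\to0$. The flow line from $p_\eta$ diverges, so $x_k/|x_k|\to\boldsymbol d(p_\eta)$. The last assertion follows from the Lipschitz bound on $\boldsymbol d$. □

### 8.9 Technical Theorems

**Theorem 8.8** (Do et al., 2026b, Theorem 1.1)**.** *Let $F$ be $C^1$ on an open subset of $\mathbb R^n$, and let $F$ and a subset $A$ of its domain be definable in an o-minimal structure. If $\theta'=\nabla F(\theta)$ on an interval, then $\theta^{-1}(A)$ is a finite union of points and intervals.*

**Theorem 8.9** (van den Dries et al., 1994; Speissegger, 1999)**.** *The structure $\mathbb R_{\rm an}$ is o-minimal and polynomially bounded, with rational exponents. Each of its definable functions is piecewise given by finitely many terms built from constants, field operations, roots and restricted analytic functions. The structure $(\mathbb R_{\rm an},\exp,\operatorname{erf})$ is o-minimal.*

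**Theorem 8.10** (van den Dries and Lewenberg, 1995; van den Dries, 1997)**.** *Let $K$ be a model of rank $N$ of the theory of a polynomially bounded o-minimal expansion of the real field with rational exponents. Let $\mathcal O$ be a convex subring of $K$. The value group of $\mathcal O$ has $\mathbb Q$-dimension at most $N$. Every maximal definably closed subfield of $K$ contained in $\mathcal O$ maps isomorphically onto the residue field.*

**Theorem 8.11** (Cyclic vector theorem; see Kedlaya, 2010)**.** *Over a field of characteristic zero with a nonzero derivation, every square matrix $A$ admits an invertible $P$ such that $P[A]$ is a companion matrix.*
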